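# Asymptotic Normality of the Margin Time from the Classical Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin time of a censored instance is its expected event time, given survival past the time of censoring. Lillelund, Qi and Greiner estimate it under dependent censoring with the Copula-Graphic estimator and prove that the estimate is asymptotically normal. Their proof combines an expansion with second-order remainder and a functional central limit theorem obtained by martingale methods. We replace the expansion by an exact identity with a nonrandom denominator, which gives their theorem in a few lines. We then show that, for a smooth generator, the functional limit theorem is not needed either. Two first-order Taylor steps and one second-moment computation reduce the result to the central limit theorem for bounded i.i.d. variables. The argument allows ties and a misspecified copula.

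## 1 Introduction

In survival data, follow-up often ends before the event of interest occurs. To score a prediction for such a *censored* instance, one can substitute its *margin time*, the conditional mean of the event time beyond the observed time (Haider et al., 2020). This requires an estimate of the survival curve. When censoring is *dependent*, the Kaplan-Meier (KM) estimator is generally inconsistent, so Lillelund et al. (2026) build their dependent Brier score on the Copula-Graphic (CG) estimator instead.

Their main theorem (Theorem D.5) states that the resulting margin time is asymptotically normal. Its proof has two layers. The lower layer, imported from Rivest and Wells (2001), consists of uniform consistency and a functional central limit theorem (CLT) for the whole CG curve. The upper layer expands the margin time around the limiting curve and controls the remainder. However, the margin time depends on the curve only through one value and one integral, and this allows both layers to be simplified.

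**Contribution.** We prove the theorem, under its original hypotheses, from one identity that has no remainder and no random denominator (Theorem A.3). This identity is a rearrangement of a classical one, so the gain over earlier work in this layer is modest. The larger gain is in the lower layer. We derive the same limit directly from the data, without martingales, maximal inequalities or weak convergence of processes (Theorem A.7). No result of either paper is used in our proofs.

## 2 Background and related work

### 2.1 Survival data

Let $E$ and $C$ be nonnegative event and censoring times with an arbitrary joint law. We observe i.i.d. copies $X_1,\dots,X_n$ of $X=(T,\delta)$, where $T=\min(E,C)$ and $\delta=\mathbf 1[E\le C]$. Write

$$
\pi(t)=\Pr(T\ge t),\qquad H(t)=\Pr(T\le t,\ \delta=1),\qquad \Delta H(t)=\Pr(T=t,\ \delta=1).
$$

At each distinct observed event time $u_j$, there are $d_j$ events among the $n_j=\#\{i:T_i\ge u_j\}$ instances at risk.

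### 2.2 Copula-based estimation

The CG estimator is due to Zheng and Klein (1995), and its closed form for Archimedean copulas is due to Rivest and Wells (2001). Fix a generator $\varphi:[0,1]\to[0,\infty]$, that is, a continuous, convex, strictly decreasing function with $\varphi(0)=\infty$ and $\varphi(1)=0$.

**Definition 2.1.** For $t\le\max_iT_i$, the CG estimator $\widehat S$ is given by

$$
\varphi\big(\widehat S(t)\big)=\sum_{u_j\le t}\left[\varphi\Big(\frac{n_j-d_j}{n}\Big)-\varphi\Big(\frac{n_j}{n}\Big)\right]. \tag{2.1}
$$

We set $\widehat S=0$ afterwards. Its large-sample target $S^*$ is given by

$$
\varphi\big(S^*(t)\big)=-\int_{[0,t]}\int_0^1\varphi'\big(\pi(s)-v\,\Delta H(s)\big)\,dv\,dH(s). \tag{2.2}
$$

For continuous data the inner integral is $\varphi'(\pi(s))$, and $S^*$ is the target of Rivest and Wells. In that case $S^*$ is the survival function of $E$ whenever the copula is correctly specified. We never assume correct specification.

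### 2.3 Existing limit theorems

Rivest and Wells (2001) obtain weak convergence of $\sqrt n(\widehat S-S^*)$ from counting-process martingales. Braekers and Veraverbeke (2005) and de Uña-Álvarez and Veraverbeke (2013) represent extensions of the CG estimator asymptotically as sums of independent variables. The existence of such a representation is therefore known. We give a short proof of the weak form of it that the margin time needs.

Up to a shift, the margin time is the *mean residual life*. It was studied by Yang (1978) and Hall and Wellner (2017) for complete data, and by Kumazawa (1987), among others, under independent censoring. The simplest earlier way we know to pass from a survival curve to its mean residual life is the exact ratio identity in Hall and Wellner (2017, Section 2). That identity divides by the estimated survival probability, which must then be controlled separately. Our Lemma A.1 is their identity with the estimator and the target interchanged.

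Our other tools are also classical. The projection in Lemma A.5 is due to Hoeffding (1948). A Taylor step followed by projection is the method of Hájek (1968) for rank statistics, and Stute (1995) applies U-statistics to KM integrals. Averaging across an atom, as in (2.2), is the idea behind the distributional transform (Rüschendorf, 2009). For the principle that moment bounds can replace tightness for integral functionals, see Cremers and Kadelka (1986).

## 3 The margin time

### 3.1 Definition

Fix $0\le c<t_0<\infty$ with $S^*(c)>0$. The target margin time and its estimator are $e^*=c+m$ and $\widehat e=c+\widehat m$, where

$$
m=\frac{\int_c^{t_0}S^*(t)\,dt}{S^*(c)},\qquad \widehat m=\frac{\int_c^{t_0}\widehat S(t)\,dt}{\widehat S(c)}, \tag{3.1}
$$

and $\widehat m=0$ if $\widehat S(c)=0$.

Lillelund et al. integrate to infinity and assume *no tail contribution beyond $t_0$*. This means that their quantities equal those in (3.1) with probability tending to one, so our limit theorems apply to them unchanged. Without that assumption, our results describe the margin time restricted to the horizon $t_0$.

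### 3.2 Theoretical analysis

We outline the argument here. Appendix A contains the formal statements and complete proofs. Put $Z_n=\sqrt n(\widehat S-S^*)$.

First, clearing the denominators in (3.1) and subtracting gives the *exact identity*

$$
\sqrt n\,(\widehat e-e^*)=\frac{1}{S^*(c)}\left[\int_c^{t_0}Z_n(t)\,dt-\widehat m\,Z_n(c)\right]. \tag{3.2}
$$

The only random coefficient is $\widehat m$, and it always lies in $[0,t_0-c]$. *Consistency* of $\widehat e$ follows at once from uniform consistency of $\widehat S$.

Second, suppose that $Z_n$ converges weakly to a continuous process $\mathbb G$. The right side of (3.2) is then bounded in probability, which forces $\widehat m\to m$. Using this in the same identity gives the *limit theorem*

$$
\sqrt n\,(\widehat e-e^*)\ \Longrightarrow\ \frac{1}{S^*(c)}\int_c^{t_0}\mathbb G(t)\,dt-\frac{\int_c^{t_0}S^*(t)\,dt}{S^*(c)^2}\,\mathbb G(c). \tag{3.3}
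$$

Finally, we dispense with convergence of the process. At a fixed time $t$, we approximate $Z_n(t)$ by a normalized i.i.d. sum and measure the error *in expectation*. Such an approximation can be integrated over $t$ by Fubini's theorem. The classical CLT then applies to (3.2).

## 4 Discussion

### 4.1 Main findings and implications

The two proofs compare as follows.

| Step | Lillelund et al. (2026) | This paper |
|---|---|---|
| Consistency | Three-term bound, valid for small errors | Identity (3.2), valid for every sample |
| Linearization | Expansion with explicit remainder, plus uniform consistency | Identity (3.2) again |
| Normality | Imported functional CLT, proved with martingales | Lemmas A.4–A.6 and the i.i.d. CLT |

A reader who grants the functional CLT, as the original theorem does, needs only Appendix A.1. Appendices A.2 and A.3 replace the imported theory.

### 4.2 Limitations and future work

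As in the original theorem, the generator and the time $c$ are fixed. Estimating the copula parameter from the data would require a further argument. The direct proof gives no weak convergence of the whole curve, and hence no simultaneous confidence bands. It also needs a smooth generator and $\pi(t_0)>0$, as does the theory of Rivest and Wells. Theorem A.3 uses neither condition.

### 4.3 User guide

The independence, Clayton ($\theta>0$) and Frank generators are smooth on $(0,1]$ and have $\varphi'(1)<0$. For these families, Theorem A.7 only requires a horizon with $\pi(t_0)>0$. The asymptotic variance is $\mathbb E\,\zeta(X)^2$, with $\zeta$ as in (A.6). When $H$ has no atoms before $t_0$, the function $\xi_t$ that appears there is

$$
\xi_t(X)=-\frac{\delta\,\mathbf 1[T\le t]\,\varphi'(\pi(T))+\varphi(S^*(t))+\int_0^t\varphi''(\pi(s))\big(\mathbf 1[T\ge s]-\pi(s)\big)\,dH(s)}{\varphi'(S^*(t))}.
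$$

## A Theoretical properties and derivations

### A.1 Consistency and the limit theorem

This subsection uses only that $\widehat S$ and $S^*$ are nonnegative and nonincreasing, and that $S^*(c)>0$.

**Lemma A.1.** *For every sample, $0\le\widehat m\le t_0-c$ and (3.2) holds. If $\int_c^{t_0}Z_n$ and $Z_n(c)$ are bounded in probability, then*

$$
\sqrt n\,(\widehat e-e^*)=\frac{1}{S^*(c)}\left[\int_c^{t_0}Z_n(t)\,dt-m\,Z_n(c)\right]+O_p(n^{-1/2}). \tag{A.1}
$$

*Proof.* Monotonicity gives the bounds on $\widehat m$. It also shows that $\int_c^{t_0}\widehat S=\widehat m\,\widehat S(c)$ holds even when $\widehat S(c)=0$. Subtracting $\int_c^{t_0}S^*=m\,S^*(c)$ gives

$$
\int_c^{t_0}(\widehat S-S^*)=\widehat m\,\big(\widehat S(c)-S^*(c)\big)+(\widehat m-m)\,S^*(c),
$$

which is (3.2). Under the boundedness assumption, (3.2) shows that $\widehat m-m=O_p(n^{-1/2})$. Substituting this on the right of (3.2) gives (A.1). ∎

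**Corollary A.2 (Consistency).** *For every sample,*

$$
|\widehat e-e^*|\le\frac{2(t_0-c)}{S^*(c)}\,\sup_{c\le t<t_0}\big|\widehat S(t)-S^*(t)\big|.
$$

*Hence uniform consistency of $\widehat S$ implies consistency of $\widehat e$, which is Corollary D.3 of Lillelund et al.*

*Proof.* Take absolute values in (3.2). ∎

We give $D[0,t_0)$, the space of bounded càdlàg paths, the Skorokhod metric of the whole interval. The supremum metric would serve equally well. In either metric, paths that converge to a continuous path do so boundedly and pointwise.

**Theorem A.3 (Theorem D.5 of Lillelund et al.).** *Suppose that $S^*(c)>0$ and that $Z_n\Rightarrow\mathbb G$ on $D[0,t_0)$, where $\mathbb G$ is almost surely continuous. Then (3.3) holds. If there is no tail contribution beyond $t_0$, it also holds for the untruncated margin times.*

*Proof.* By bounded convergence, the map $z\mapsto\big(\int_c^{t_0}z,\ z(c)\big)$ is continuous at every continuous path. The continuous mapping theorem gives

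$$
\Big(\int_c^{t_0}Z_n,\ Z_n(c)\Big)\Rightarrow\Big(\int_c^{t_0}\mathbb G,\ \mathbb G(c)\Big).
$$

So (A.1) applies and yields (3.3). Changing $\widehat e$ on events of vanishing probability does not change its limit law, which gives the last claim. ∎

*Remark.* The original proof also uses continuity of the integral, so it needs the same control up to $t_0$. Convergence on compact subintervals alone would not suffice. For example, take $c=0$, $E\equiv t_0=1$ and $\Pr(C>t)=(1-t)^3$. On each compact subinterval of $[0,1)$, $Z_n$ is eventually zero. Yet $e^*=1$ and $\widehat e=\max_iT_i$, so for every $M>0$,

$$
\Pr\big(\sqrt n\,|\widehat e-e^*|>M\big)=(1-M^3n^{-3/2})^n\to1 .
$$

Here $\pi(t_0)=0$. Under the conditions of the next subsection, the choice of topology is immaterial, by Theorem A.7.

### A.2 The Copula-Graphic estimator at a fixed time

We now drop the assumption that $Z_n$ converges. We assume instead:

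- **(R1)** $p:=\pi(t_0)>0$.
- **(R2)** $\varphi$ is twice differentiable on $(0,1]$, and $\varphi''$ is bounded on $[p,1]$.
- **(R3)** $\varphi'(S^*(c))<0$.

Derivatives at endpoints are one-sided. Under (R1) and (R2), the integral (2.2) is finite for $t<t_0$, so $S^*(t)>0$ there. Condition (R3) is automatic unless both $S^*(c)=1$ and $\varphi'(1)=0$.

We begin with two elementary facts. We write $\|\cdot\|_2$ for the $L^2$ norm.

**Lemma A.4 (Taylor step).** *Let $Y_n$ and $Y$ take values in an interval $J$, with $\sqrt n\,\|Y_n-Y\|_2\le M$. Let $f:J\to\mathbb R$ be continuous. Suppose that, almost surely, $f$ is differentiable at $Y$ and $|f(z)-f(Y)|\le L|z-Y|$ for all $z\in J$, where $L$ is a constant. Then $R_n=f(Y_n)-f(Y)-f'(Y)(Y_n-Y)$ satisfies*

$$
\sqrt n\,\|R_n\|_2\le2LM,\qquad \sqrt n\,\mathbb E|R_n|\to0 .
$$

*Proof.* Write $R_n=\varepsilon_n\cdot(Y_n-Y)$, with $\varepsilon_n=0$ if $Y_n=Y$. Then $|\varepsilon_n|\le2L$, which gives the first claim. Every subsequence has a further subsequence along which $Y_n\to Y$ almost surely, and hence $\varepsilon_n\to0$ almost surely. By bounded convergence, $\|\varepsilon_n\|_2\to0$. Cauchy–Schwarz now gives $\sqrt n\,\mathbb E|R_n|\le M\|\varepsilon_n\|_2\to0$. ∎

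**Lemma A.5 (Hoeffding's projection).** *Let $k$ be measurable with $|k|\le B$. Put $\kappa=\mathbb E\,k(X_1,X_2)$ and $\eta(x)=\mathbb E\,k(x,X)+\mathbb E\,k(X,x)-2\kappa$. Then*

$$
\Big\|\frac1{n^2}\sum_{i,j}k(X_i,X_j)-\kappa-\frac1n\sum_i\eta(X_i)\Big\|_2\le\frac{7B}{n}.
$$

*Proof.* The variable inside the norm equals $n^{-2}\sum_{i,j}k^\circ(X_i,X_j)$, where

$$
k^\circ(x,x')=k(x,x')-\mathbb E\,k(x,X)-\mathbb E\,k(X,x')+\kappa .
$$

This kernel is bounded by $4B$ and has mean zero in each argument separately. So $\mathbb E[k^\circ(X_i,X_j)\,k^\circ(X_{i'},X_{j'})]=0$ whenever some index occurs exactly once among $i,j,i',j'$. At most $3n^2$ quadruples remain, and the second moment is at most $48B^2/n^2$. ∎

Call a family $R_n(t)$, $c\le t<t_0$, *negligible* if $\sqrt n\,\|R_n(t)\|_2$ is bounded in $(n,t)$ and $\sqrt n\,\mathbb E|R_n(t)|\to0$ for each $t$. Sums of negligible families are negligible, and so are their multiples by bounded functions of $t$.

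Let $\Omega_n$ be the event that at least $np/2$ of the $T_i$ satisfy $T_i\ge t_0$. By the law of large numbers, $\Pr(\Omega_n)\to1$.

**Lemma A.6.** *Assume (R1)–(R3). There are uniformly bounded functions $\xi_t$ with $\mathbb E\,\xi_t(X)=0$ and a negligible family $R_n(t)$, both jointly measurable, such that on $\Omega_n$,*

$$
\widehat S(t)-S^*(t)=\frac1n\sum_i\xi_t(X_i)+R_n(t)\qquad\text{for all }c\le t<t_0. \tag{A.2}
$$

*Proof.* **Step 1: write the estimator as an average.** For $x=(s,b)$, $x'=(s',b')$ and $v\in[0,1]$, define

$$
a_t(x)=b\,\mathbf 1[s\le t],\qquad r_v(x,x')=\mathbf 1[s'\ge s]-v\,b'\,\mathbf 1[s'=s],
$$

$$
\rho_v(x)=\mathbb E\,r_v(x,X),\qquad \widehat\rho_v(x)=\frac1n\sum_j r_v(x,X_j).
$$

We have $0\le r_v\le1$, and $r_v(x,x')=1$ when $s<t_0\le s'$. So for $s<t_0$ we have $\rho_v(x)\ge p$, and also $\widehat\rho_v(x)\ge p/2$ on $\Omega_n$.

Let $g(z)=-\varphi'(\max(z,p/2))$. This is a bounded, continuous, nonnegative function on $[0,1]$. For $t<t_0$, put

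$$
\Lambda_n(t)=\frac1n\sum_i a_t(X_i)\int_0^1g\big(\widehat\rho_v(X_i)\big)\,dv,\qquad
\Lambda(t)=\mathbb E\Big[a_t(X)\int_0^1g\big(\rho_v(X)\big)\,dv\Big].
$$

On $\Omega_n$, the $j$th term of (2.1) equals $\frac{d_j}{n}\int_0^1g\big(\frac{n_j-vd_j}{n}\big)\,dv$, by the fundamental theorem of calculus. Each of the $d_j$ events at $u_j$ has $\widehat\rho_v(X_i)=(n_j-vd_j)/n$. Likewise, $\rho_v(x)=\pi(s)-v\Delta H(s)$ is the argument of $\varphi'$ in (2.2). Therefore

$$
\widehat S(t)=\varphi^{-1}\big(\Lambda_n(t)\big)\ \text{ on }\Omega_n,\qquad S^*(t)=\varphi^{-1}\big(\Lambda(t)\big). \tag{A.3}
$$

**Step 2: linearize $g$.** There is a constant $L$ with $|g(z)-g(y)|\le L|z-y|$ for all $y\in[p,1]$ and $z\in[0,1]$. For $z\ge p$, this follows from (R2). For $z<p$, split the difference at $p$ and use that $g$ is bounded and differentiable at $p$.

Replacing $g(\widehat\rho_v(X_i))$ by its tangent approximation at $\rho_v(X_i)$ gives

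$$
\Lambda_n(t)=\frac1{n^2}\sum_{i,j}k_t(X_i,X_j)+Q_n(t), \tag{A.4}
$$

where $Q_n(t)$ collects the Taylor errors and

$$
k_t(x,x')=a_t(x)\int_0^1\Big\{g\big(\rho_v(x)\big)+g'\big(\rho_v(x)\big)\big[r_v(x,x')-\rho_v(x)\big]\Big\}\,dv .
$$

The kernel is read as zero when $a_t(x)=0$. It is bounded by $\sup g+L$, and $\mathbb E\,k_t(X_1,X_2)=\Lambda(t)$.

To bound $Q_n(t)$, let $V$ be uniform on $[0,1]$ and independent of the data. Set $(Y_n,Y)=(\widehat\rho_V(X_1),\rho_V(X_1))$ if $a_t(X_1)=1$, and $(Y_n,Y)=(1,1)$ otherwise. In the first case, given $(X_1,V)$, the variable $n(Y_n-Y)$ is a sum of one constant and $n-1$ independent centered terms, all in $[-1,1]$. Hence $\sqrt n\,\|Y_n-Y\|_2\le1$, and Lemma A.4 applies with $f=g$.

Now $Q_n(t)$ is the average, over $i$ and $v$, of such Taylor errors. By exchangeability and Jensen's inequality, it obeys the same two bounds, so it is negligible. Applying Lemma A.5 to (A.4) gives

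$$
\Lambda_n(t)-\Lambda(t)=\frac1n\sum_i\eta_t(X_i)+\text{a negligible term}, \tag{A.5}
$$

where $\eta_t(x)=\mathbb E\,k_t(x,X)+\mathbb E\,k_t(X,x)-2\Lambda(t)$ is centered and uniformly bounded. In particular, $\sqrt n\,\|\Lambda_n(t)-\Lambda(t)\|_2$ is bounded in $(n,t)$.

**Step 3: linearize $\varphi^{-1}$.** The function $f=\varphi^{-1}$ is convex and decreasing on $[0,\infty)$. For $t\ge c$, convexity and (R3) give $\varphi'(S^*(t))\le\varphi'(S^*(c))<0$. So $f'(\Lambda(t))=1/\varphi'(S^*(t))$ exists and is bounded in $t$.

Since $\Lambda(t)\ge\Lambda(c)$, no chord of $f$ with an endpoint at $\Lambda(t)$ is steeper than the chord over $[0,\Lambda(c)]$. If $\Lambda(c)=0$, use the tangent at $0$ instead, whose slope is finite by (R3). Thus Lemma A.4 applies to $Y_n=\Lambda_n(t)$ and $Y=\Lambda(t)$, with $L$ and $M$ independent of $t$. Together with (A.3) and (A.5), it gives (A.2) with

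$$
\xi_t=\frac{\eta_t}{\varphi'(S^*(t))},\qquad R_n(t)=f\big(\Lambda_n(t)\big)-S^*(t)-\frac1n\sum_i\xi_t(X_i).
$$

Joint measurability follows from the explicit formulas. ∎

### A.3 Asymptotic normality from the classical CLT

**Theorem A.7.** *Assume (R1)–(R3), and define the bounded, centered function*

$$
\zeta(x)=\frac1{S^*(c)}\left[\int_c^{t_0}\xi_t(x)\,dt-m\,\xi_c(x)\right]. \tag{A.6}
$$

*Then*

$$
\sqrt n\,(\widehat e-e^*)=\frac1{\sqrt n}\sum_i\zeta(X_i)+o_p(1)\ \Longrightarrow\ \mathcal N\big(0,\ \mathbb E\,\zeta(X)^2\big).
$$

*If the finite-dimensional distributions of $Z_n$ converge to those of a continuous process $\mathbb G$, this normal law is the law of the right side of (3.3).*

*Proof.* Since $R_n$ is negligible, Fubini's theorem and bounded convergence give

$$
\sqrt n\,\mathbb E\int_c^{t_0}|R_n(t)|\,dt\to0,\qquad\text{and also}\qquad \sqrt n\,\mathbb E|R_n(c)|\to0 .
$$

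As $\Pr(\Omega_n)\to1$, Markov's inequality and (A.2) yield

$$
\int_c^{t_0}Z_n(t)\,dt=\frac1{\sqrt n}\sum_i\int_c^{t_0}\xi_t(X_i)\,dt+o_p(1),\qquad
Z_n(c)=\frac1{\sqrt n}\sum_i\xi_c(X_i)+o_p(1).
$$

Both are bounded in probability, so (A.1) gives the stated expansion. The CLT for the i.i.d. variables $\zeta(X_i)$ gives the limit.

For the last claim, (A.2) and the multivariate CLT show that $\mathbb G$ is centered Gaussian on $[c,t_0)$, with bounded covariance $\mathbb E[\xi_s(X)\xi_t(X)]$. The right side $W$ of (3.3) is therefore well defined and square integrable. By Fubini's theorem, $W$ is orthogonal in $L^2$ to every variable that is orthogonal to all the $\mathbb G(t)$, $c\le t<t_0$. So $W$ lies in their closed linear span and is centered normal. A final application of Fubini's theorem gives $\mathbb E\,W^2=\mathbb E\,\zeta(X)^2$. ∎
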